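# Products of diluted random matrices: recovering the order of the factors from the spectral density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the matrices $Y=X(1)\cdots X(M)(X(1)\cdots X(M))^T$, where $M\ge2$ is fixed and the factors have independent entries and finite mean connectivity. For dense factors the limiting spectral density forgets the order of the product. We ask whether it remembers the order when the factors are diluted, and prove that it does in two settings, both with non-zero entries of constant modulus, such as $1$ or $\pm1$. For square factors the density determines the list of connectivities up to reversal. For rectangular factors with a common dilution it determines the list of relative dimensions up to reversal. The proof rests on an asymptotic formula for the high moments, valid for arbitrary bounded entries. For bounded entries we also obtain, to leading order, the logarithm of the tail of the density and the largest eigenvalue. Both involve logarithms iterated about $M/2$ times.

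## 1. Introduction

Matrices do not commute, yet the spectra of dense random products behave as if they did. Burda, Livan and Swiech [2] found that the limiting densities of products of isotropic matrices do not depend on the ordering. Ipsen and Kieburg [3] proved a weak commutation relation that holds already at finite size. Sparse square factors of growing connectivity still give the dense law in expectation, as shown by Dubach and Peled [4].

Dupic and Pérez Castillo [1] introduced products whose factors have *finite* connectivity (see also [5]). They derived cavity equations on a multipartite graph and solved them in the dense limit. Up to scale and normalisation, their solution is symmetric in the dimensions of the factors, and for $M=2$ they point out the resulting relation under $\alpha_1\leftrightarrow\alpha_2$. At finite connectivity asymptotic freeness fails [6], so this symmetry need not persist. One symmetry certainly does persist, since transposition reverses the product and keeps its non-zero singular values. Is it the only one?

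We show that it is, for entries of constant modulus, both for square factors with arbitrary connectivities and for rectangular factors with a common dilution. The information sits in the far tail of the density, which is produced by rare nodes in the middle of the graph that are joined to many nodes at both ends. The connectivities can be read off from the outermost factors inwards, at successively finer logarithmic scales.

The closest earlier results that we know concern a single diluted matrix. Bauer and Golinelli [7] and Khorunzhy, Shcherbina and Vengerovsky [8] expressed its moments as sums over walks on trees and obtained recursions for them; see also [9]. We use the same decomposition of walks. Krivelevich and Sudakov [10] proved that the squared norm of an Erdős–Rényi graph of fixed mean degree is asymptotic to $\log N/\log\log N$, and Hiesmayr and McKenzie [11] described its spectral edge in detail. Multiplying $M$ such bounds gives $(\log N/\log\log N)^M$. We shall find that, for bounded entries, the largest eigenvalue of $Y$ is $(\log N)^{2-o(1)}$ for every $M\ge2$, and we determine the correction and the constant. We have not found this result, or the inverse problem, in the literature.

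Section 2 defines the ensemble and turns its moments into a counting problem. Section 3 gives the asymptotics of the high moments. Section 4 solves the inverse problem, section 5 treats the tail and the largest eigenvalue, and section 6 lists what remains open. The longer estimates are proved in three appendices.

## 2. Spectral density as a walk-counting problem

Fix $M\ge2$. We number the layers of the graph by $t=0,\dots,M$. Layer $t$ has $N(t)$ nodes, with $N(0)=N$ and $N(t)/N\to\alpha_t\in(0,\infty)$. The matrix $X(t)$ has size $N(t-1)\times N(t)$, and we put
$$P=X(1)\cdots X(M),\qquad Y=PP^T .$$
All entries of the factors are independent. An entry of $X(t)$ is non-zero with probability $p_t/N$, where $p_t>0$ is fixed. It then has the law of a fixed bounded real random variable $x(t)\ne0$. Non-zero entries are the links of the graph. The mean numbers of non-zero entries per row and per column of $X(t)$ tend to
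$$k_t=p_t\alpha_t,\qquad q_t=p_t\alpha_{t-1}.$$

Write $J(t)=\operatorname{ess\,sup}|x(t)|$, $\mathcal J=\prod_tJ(t)$ and $\mu_t(s)=\mathbb E\,x(t)^{2s}$. The entries have *constant modulus* if $|x(t)|=J(t)$ for every $t$. Rescaling a factor only rescales $Y$, so we take $J(t)=1$ except where $\mathcal J$ is displayed. Constants $C$ depend only on the ensemble.

An *ascent* is a path from layer $0$ to layer $M$ with one node in each layer, and a *descent* is such a path run backwards. Expanding $\operatorname{Tr}Y^n$ gives a sum over closed walks made of $n$ ascents alternating with $n$ descents. The walks of a given shape, with $v$ nodes and $v'$ links, contribute $O(N^{v-v'-1})$ to $N^{-1}\mathbb E\operatorname{Tr}Y^n$. Only those spanning a tree survive in the limit. We call such a walk, up to relabelling within layers, a *tour of order $n$*.

The *load* of a node or link is the number of ascents containing it. On a tree this is also the number of descents containing it. Hence
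$$m_n:=\lim_{N\to\infty}\frac1N\mathbb E\operatorname{Tr}Y^n=\sum_{\text{tours}}\ \prod_{\text{nodes}}\alpha_t\prod_{\text{links}}p_t\,\mu_t(\text{load}),\tag{1}$$
where $t$ is the layer of the node or the factor containing the link. We call the summand the *weight* of the tour.

Two walks are correlated only if they share a link, so the same count shows that $N^{-1}\operatorname{Tr}Y^n$ has variance $O(1/N)$. Theorem 1 below, which concerns only the sum (1), gives $m_n\le(Cn)^{2n}$. By Carleman's criterion on $[0,\infty)$, the empirical eigenvalue distribution of $Y$ converges weakly in probability to the unique law $\rho$ on $[0,\infty)$ with moments $m_n$. We call $\rho$ the spectral density, although it has atoms.

A tour of order two is specified by two ascents that share a non-empty interval of layers. For constant modulus this gives
$$m_1=k_1\cdots k_M,\qquad \frac{m_2}{m_1}=\sum_{0\le i\le j\le M}q_1\cdots q_i\,k_{j+1}\cdots k_M .\tag{2}$$
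For square factors, $m_2/m_1^2=\sum_{i\le j}(p_{i+1}\cdots p_j)^{-1}$, which already depends on the order when $M=3$. It does not determine the order, however. The lists $(a,b,a,a,b,b,a,b)$ and $(a,b,b,a,b,a,a,b)$ have the same products over intervals, an example from the theory of string reconstruction [12]. We therefore turn to the high moments.

## 3. Cavity recursion and high moments

### 3.1. Two branching processes

Seen from a node in layer $j$, the sums of the squared weights of the paths to the two ends are described by
$$Z^-_0=Z^+_M=1,\qquad Z_j^-\overset{d}{=}\sum_{i=1}^{\mathrm{Poi}(q_j)}x_i(j)^2Z^-_{j-1,i},\qquad Z_j^+\overset{d}{=}\sum_{i=1}^{\mathrm{Poi}(k_{j+1})}x_i(j+1)^2Z^+_{j+1,i}.$$
All variables on the right are independent. Set
$$a_j(n)=\mathbb E(Z_j^-)^n,\qquad b_j(n)=\mathbb E(Z_j^+)^n,\qquad \kappa_j(n)=a_j(n)b_j(n).$$

Given a string $\mathbf c=(c_1,\dots,c_d)$ of positive numbers, define
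$$F_0(\theta)=\theta,\qquad F_t(\theta)=c_t\big(e^{F_{t-1}(\theta)}-1\big),\qquad e^{F_d(\theta)}=\sum_{n\ge0}B_n(\mathbf c)\frac{\theta^n}{n!}.$$
When all $c_t=1$, the $B_n$ are Bell's iterated exponential integers [13]. For constant modulus we have $a_j(n)=B_n(\mathbf q_j)$ and $b_j(n)=B_n(\mathbf k_j)$, where
$$\mathbf q_j=(q_1,\dots,q_j),\qquad \mathbf k_j=(k_M,\dots,k_{j+1}).$$
In general these two equalities become upper bounds for $a_j$ and $b_j$.

Put $g_n(\mathbf c)=\min_{\theta>0}\{F_d(\theta)/n-\log\theta\}$. With the convention $c_0=0$, the minimiser solves the saddle point equation
$$\theta F_d'(\theta)=\prod_{t=0}^d\big(F_t(\theta)+c_t\big)=n.\tag{3}$$
Finally, let $\ell_0(x)=x$ and $\ell_{i+1}(x)=\log\ell_i(x)$. When the argument is omitted it is $n$.

**Lemma 1 (Growth of the moments).**

*(i) Let $d\ge1$. At the solution of (3), uniformly for $\mathbf c$ in compact subsets of $(0,\infty)^d$,*
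$$F_t\sim\ell_{d-t}\quad(0\le t<d),\qquad F_d\sim n/(\ell_1\cdots\ell_d).$$
*For fixed $\mathbf c$ we have $\log B_n(\mathbf c)=\log n!+n\,g_n(\mathbf c)+O(\log n)$.*

*(ii) For bounded entries and $0\le j\le M$, the ratios $a_j(n)/a_j(n-1)$ and $b_j(n)/b_j(n-1)$ are non-decreasing in $n$. They are asymptotic to $n/\ell_j$ and $n/\ell_{M-j}$ respectively.*

The proof is in appendix A. Let $h=\lfloor M/2\rfloor$ and call the layers $h$ and $M-h$ *central*. There is one central layer for even $M$ and there are two for odd $M$. Define
$$\Theta(x)=\ell_h(x)\ell_{M-h}(x),\qquad \Lambda(x)=\frac{x^2}{\Theta(x)},\qquad K(n)=\sum_{j\text{ central}}\alpha_j\kappa_j(n).$$
By Lemma 1, $\kappa_j(n)/\kappa_j(n-1)$ is asymptotic to $\Lambda(n)$ for central $j$ and is $o(\Lambda(n))$ otherwise. In particular
$$K(n)/K(n-1)\sim\Lambda(n),\qquad K(n)^{1/n}\sim e^{-2}\Lambda(n).\tag{4}$$

### 3.2. The recursion

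Fix a layer $j$, and call the node in layer $j$ of the first ascent the *root* of the tour. Suppose that it has load $r$. Cutting the tour at its passages through the root produces $r$ *upper excursions*, which leave the root upwards, and $r$ *lower excursions*. The upper ones are empty if $j=M$, and the lower ones are empty if $j=0$.

The two families span trees that meet only at the root, and they can be chosen independently. The *excess* of an upper (lower) excursion is its number of visits to layer $M$ (layer $0$) minus one. The excesses of all the excursions add up to $n-r$.

Give a link of $X(t)$ with load $s$ the weight $k_t\mu_t(s)$ if it leads upwards away from the root, and $q_t\mu_t(s)$ otherwise. The weight of the tour is $\alpha_j$ times the product of these link weights.

Fix a cut-off $\sigma$. Let $u_j(r)$ be the total weight of ordered $r$-tuples of upper excursions that span a tree and in which every node other than the root has load at most $\sigma$. Each unit of excess carries a factor $z$. Define $w_j(r)$ in the same way for lower excursions. Then $u_M(r)=w_0(r)=u_j(0)=w_j(0)=1$, and
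$$u_j(r)=\sum_{\pi}\prod_{\beta\in\pi}k_{j+1}\mu_{j+1}(|\beta|)\,\hat u_{j+1}(|\beta|),\qquad
\hat u_i(s)=\sum_{l=0}^{\sigma-s}\binom{s+l-1}{l}z^l\,u_i(s+l)\,w_i(l),\tag{5}$$
where $\pi$ runs over the partitions of $\{1,\dots,r\}$. A mirror equation holds for $w_j$.

To see (5), group the excursions by their first link. The $s$ excursions that enter a given neighbour make $s+l$ upper and $l$ lower excursions from it, for some $l\ge0$. This gives the neighbour load $s+l$, and the binomial coefficient distributes the lower excursions among the $s$ visits.

At $z=0$ and without cut-off, (5) is the recursion for the moments of a compound Poisson variable, so its solution is $b_j(r)$. Thus the tours having a node of load $n$ in layer $j$ weigh exactly $\alpha_j\kappa_j(n)$. The next lemma, proved in appendix B, controls the other tours.

**Lemma 2 (Cut-off bound).** *Put $\gamma=1/500$. There is a constant $c_*>0$ such that the following holds for either of the choices*

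*(a) $z=c_*\tau/\sigma^2$ and $\varepsilon=\tau/\sigma$, with $0<\tau\le1$;*

*(b) $z=0.99/\Lambda(\sigma)$ and $\varepsilon=\sigma^{-\gamma}$, with $\sigma$ sufficiently large.*

*The tours of order $n$ whose root in layer $j$ has load $r$, and whose other nodes have load at most $\sigma$, have total weight at most*
$$\alpha_j\,\kappa_j(r)\,e^{M\varepsilon r}z^{-(n-r)}.\tag{6}$$
*If some link at the root is also required to have load larger than $S\ge\sqrt n$, the bound may be multiplied by $\omega_n^S$. Here $\omega_n\to0$ depends only on the ensemble.*

### 3.3. The dominant tours

**Theorem 1 (High moments).** *For $M\ge2$ and bounded entries there is $\eta>0$ such that*
$$m_n=\big(1+O(n^{-\eta})\big)\sum_{j\ \mathrm{central}}\alpha_j\,\mathbb E(Z_j^-)^n\,\mathbb E(Z_j^+)^n .$$
*In particular, $m_n^{1/n}\sim\mathcal J^2n^2/(e^2\Theta(n))$.*

*Proof.* Let $T(j,r)$ be the weight of the tours whose root in layer $j$ has load $r$ and in which no load is larger. Cyclic shifts permute the tours and preserve weights. If the maximal load is $r$, at least $r$ of the $n$ shifts place a node of that load on the first ascent. Hence the tours of maximal load $r$ weigh at most $(n/r)\sum_jT(j,r)$.

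*The range $r\le7n/8$.* If $x=r/n\ge1/10$, use (b) with $\sigma=r$. By (4) and (6),
$$\big(T(j,r)/K(n)\big)^{1/n}\le\frac{(xe^{1-x})^2}{0.99}+o(1)\le0.994+o(1).$$
If $r<n/10$, use (b) with $\sigma=\lceil n/10\rceil$. The monotonicity in Lemma 1(ii) gives $\kappa_j(r)z^r\le1$, so the same quantity is at most $e^2/99+o(1)$. This range therefore contributes an exponentially small fraction of $K(n)$.

*The range $1\le m:=n-r<n/8$.* By (4), for large $n$,
$$\kappa_j(r)\le CK(n)\big(2/\Lambda(n)\big)^m.$$
Put $S=\max(m,\lceil n^{1-\gamma/2}\rceil)$. By (b) with $\sigma=n$, the tours with a link of load above $S$ at the root weigh at most
$$CK(n)\,3^m e^{Mn^{1-\gamma}}\omega_n^S\le K(n)e^{-S}.$$

In the remaining tours, every node other than the root has load at most $S+m\le2S$. Indeed, an ascent through such a node either avoids the root or uses the link by which the node's branch is attached to the root. There are two cases.

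- If $m=S$, use (b) with $\sigma=\lceil n/4\rceil$, for which $1/z\le\Lambda(n)/8$. The weight is at most $CK(n)4^{-m}e^{Cn^{1-\gamma}}\le K(n)e^{-S}$.
- If $m<S$, use (a) with $\sigma=2S$ and $\tau=\sigma/n$. The weight is at most $CK(n)\big(4nS/(c_*\Lambda(n))\big)^m\le CK(n)n^{-\gamma m/3}$.

Summing over $m$, this range contributes $O(n^{-\gamma/3})K(n)$.

*The case $r=n$.* Layer $j$ contributes $\alpha_j\kappa_j(n)$, which is exponentially smaller than $K(n)$ unless $j$ is central. For odd $M$, a tour counted in both central layers has a link of load $n$ at the root. Such tours are exponentially negligible by Lemma 2(b) with $\sigma=n$ and $S=n-1$. What remains is $K(n)$, and (4) gives the last assertion. ∎

## 4. Exact results on the order of the factors

Throughout this section the entries have constant modulus. Theorem 1 and Lemma 1 give
$$\log m_n=2\log n!+2n\log\mathcal J+n\max_{j\text{ central}}\big[g_n(\mathbf q_j)+g_n(\mathbf k_j)\big]+O(\log n).\tag{7}$$
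We shall show that the sum in brackets determines its two strings.

### 4.1. One string

Differentiate $g_n$ at its minimiser and use (3). This gives the exact formula
$$D_i(\mathbf c):=\frac{\partial g_n}{\partial\log c_i}=\frac{F_i}{F_i+c_i}\prod_{t=0}^{i-1}\frac1{F_t+c_t},\tag{8}$$
with each $F_t$ evaluated at the saddle point. By Lemma 1, uniformly on compact sets,
$$D_i\sim\frac1{\ell_d\ell_{d-1}\cdots\ell_{d-i+1}}.$$
These scales decrease with $i$. If two strings of length $d$ first differ at position $i$, integrating (8) along a segment in the variables $\log c_t$ yields
$$g_n(\mathbf c')-g_n(\mathbf c)\sim\frac{\log(c_i'/c_i)}{\ell_d\ell_{d-1}\cdots\ell_{d-i+1}}.\tag{9}$$
Thus, for large $n$, the function $g_n$ orders any two fixed strings lexicographically.

### 4.2. Two strings

For a sum of two such functions the leading terms (9) can cancel. A convexity argument shows that a smaller term then survives.

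**Lemma 3 (Separation).** *Let $\mathbf c,\mathbf c'$ have length $h$ and let $\mathbf f,\mathbf f'$ have length $M-h$. If the unordered pairs $\{\mathbf c,\mathbf f\}$ and $\{\mathbf c',\mathbf f'\}$ are different, then*
$$\Gamma_n:=\big[g_n(\mathbf f)-g_n(\mathbf f')\big]-\big[g_n(\mathbf c')-g_n(\mathbf c)\big]$$
*satisfies $|\Gamma_n|\ge(\log n)^{-M-1}$ for all large $n$.*

*Proof.* If the two pairs have a string in common, the claim follows from (9). Assume that they do not.

For odd $M$, the two brackets have different orders of magnitude by (9), because only one of the two scales contains $\ell_{h+1}$. The claim follows in this case too.

Let $M=2d$. Relabel the strings so that $\mathbf c\le\mathbf f$, $\mathbf c'\le\mathbf f'$ and $\mathbf c<\mathbf c'$ in lexicographic order. Again (9) gives the claim unless the two brackets are asymptotically equal. This requires that $\mathbf c,\mathbf c'$ and $\mathbf f',\mathbf f$ first differ at the same position $I$, and that
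$$\log(c_I'/c_I)=\log(f_I/f'_I)=:\Delta>0.$$
In that case $\mathbf c<\mathbf c'\le\mathbf f'<\mathbf f$.

Let $i\le I$ be the first position at which the four strings are not all equal, and put $s=\log(f_i'/c_i)$. Then $s>0$: if $i<I$ we have $f_i'=f_i>c_i$, and if $i=I$ we have $f_i'\ge c_i'>c_i$.

For $0\le\tau\le1$, let $\mathbf c^\tau$ run from $\mathbf c$ to $\mathbf c'$ and let $\mathbf f^\tau$ run from $\mathbf f'$ to $\mathbf f$, linearly in the logarithms. For every $\tau$, these two strings agree before position $i$ and satisfy $\log(f^\tau_i/c^\tau_i)=s$.

We now compare the values of $F_t$ for the two strings, each at its own saddle point. By Lemma 1 their ratio tends to one, for every $t\le d$. Since $F_{t-1}=\log(F_t+c_t)-\log c_t$, it follows that, uniformly in $\tau$,
$$F_{t-1}(\mathbf c^\tau)-F_{t-1}(\mathbf f^\tau)=\log(f_t^\tau/c_t^\tau)+o(1),\qquad1\le t\le d.\tag{10}$$

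Put $y=\ell_{d-i+1}$ and consider the factors of $D_I(\mathbf f^\tau)/D_I(\mathbf c^\tau)$ given by (8).

- The factor with $t=i-1$ equals $1+(s+o(1))/y$, by (10).
- The factors with $t<i-1$ are at least $1$ for large $n$. Indeed, $F_t$ is the same increasing function of $F_{i-1}$ for both strings.
- The factors with $i\le t<I$ are $1+O(1/\ell_{d-t})=1+o(1/y)$, by (10).
- The two prefactors are $1-O(1/F_I)=1+o(1/y)$.

Therefore
$$D_I(\mathbf f^\tau)\ge\Big(1+\frac{s+o(1)}y\Big)D_I(\mathbf c^\tau).$$
Along both paths the positions before $I$ do not move, and for $t>I$ we have $D_t=o(D_I/y)$. Integrating over $\tau$ gives
$$\Gamma_n\ge\frac{\Delta s+o(1)}{y\,\ell_d\cdots\ell_{d-I+1}},$$
which exceeds $(\log n)^{-M-1}$ for large $n$. ∎

### 4.3. The inverse theorem

**Theorem 2 (What the tail determines).** *Consider two ensembles with entries of constant modulus and with $M,M'\ge2$ factors. Suppose that $\rho$ and $\rho'$ are proportional on some half-line $(\lambda_0,\infty)$. Then $M=M'$ and $\mathcal J=\mathcal J'$, and there are central layers $j,j'$ such that*
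$$\{\mathbf q_j,\mathbf k_j\}=\{\mathbf q'_{j'},\mathbf k'_{j'}\}.$$

*Proof.* The moments grow faster than exponentially, so the interval $[0,\lambda_0]$ is negligible and $\log m_n-\log m_n'=O(1)$. Increasing $M$ by one multiplies $\Theta(n)$ by a factor that tends to zero. The last assertion of Theorem 1 therefore gives $M=M'$, and then $\mathcal J=\mathcal J'$.

Now compare the two expressions (7). Some fixed pair $j,j'$ attains the two maxima for infinitely many $n$. For these $n$, the two brackets differ by $O(\log n/n)$. By Lemma 3 the pairs of strings coincide. ∎

**Corollary (Reversal is the only symmetry).** *Consider two ensembles with entries of constant modulus and with at least two factors each.*

*(a) Suppose that all factors are square. Then $\rho=\rho'$ if and only if $M=M'$, $\mathcal J=\mathcal J'$, and $(p_1',\dots,p_M')$ equals $(p_1,\dots,p_M)$ or its reversal.*

*(b) Suppose that each ensemble has a common dilution, $p_t=p$ and $p'_t=p'$. Put $\nu_t=p\alpha_t$ and $\nu'_t=p'\alpha'_t$. Then $\rho$ and $\rho'$ are proportional on $(0,\infty)$ if and only if $M=M'$, $\mathcal J=\mathcal J'$, and $(\nu_0',\dots,\nu'_M)$ equals $(\nu_0,\dots,\nu_M)$ or its reversal.*

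*Proof.* The moments depend only on $\mathcal J$ and the $k_t,q_t$. Transposition reverses the lists and multiplies the restriction of $\rho$ to $(0,\infty)$ by $1/\alpha_M$. This proves sufficiency in both cases.

For necessity in (a), note that $k_t=q_t=p_t$. The string $\mathbf q_j$ followed by the reversal of $\mathbf k_j$ is the whole list $(p_1,\dots,p_M)$. Exchanging the two strings reverses this list, so Theorem 2 gives the claim.

In (b) we have $\mathbf q_j=(\nu_0,\dots,\nu_{j-1})$ and $\mathbf k_j=(\nu_M,\dots,\nu_{j+1})$. After transposing one ensemble if necessary, Theorem 2 gives $\nu_t=\nu_t'$ for all $t\ne j$. Proportionality on $(0,\infty)$ also gives $m_2/m_1=m_2'/m_1'$. By (2), this ratio is strictly increasing in $\nu_j$. Hence $\nu_j=\nu_j'$. ∎

For $M=2$, part (b) shows that the dense relation between $(\alpha_1,\alpha_2)$ and $(\alpha_2,\alpha_1)$ noticed in [1] fails at every finite common dilution when $\alpha_1\ne\alpha_2$. No rescaling of $\lambda$ restores it.

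In case (a) with $\mathcal J=1$, each $m_n$ is a polynomial in $p_1,\dots,p_M$. By Hilbert's basis theorem, finitely many of the equations $m_n=m_n'$ imply all the others. So, for each $M$, a finite number of moments already determines the list up to reversal.

## 5. Tail of the density and largest eigenvalue

We return to arbitrary bounded entries. In the dense limit the spectrum has a finite upper endpoint [1]. At finite connectivity the endpoint is replaced by a tail, whose leading exponent does not depend on the connectivities or on the dimension ratios.

**Theorem 3 (Iterated logarithms).** *For $M\ge2$ and bounded entries,*
$$-\log\rho\big((\lambda,\infty)\big)\sim\frac2{\mathcal J}\sqrt{\lambda\,\Theta(\sqrt\lambda)}\qquad(\lambda\to\infty).$$
*Moreover, in probability as $N\to\infty$,*
$$\lambda_{\max}(Y)=(1+o(1))\,\frac{\mathcal J^2(\log N)^2}{4\,\ell_{\lfloor M/2\rfloor+1}(N)\,\ell_{\lceil M/2\rceil+1}(N)}.$$

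For example, when $\mathcal J=1$ the largest eigenvalue is asymptotic to $(\log N/(2\log\log N))^2$ for $M=2$, and to $(\log N/(2\log\log\log N))^2$ for $M=4$.

*Proof of the tail estimate.* We use the change of measure from the Gärtner–Ellis theorem. Let $\xi\ge0$ be any random variable with $(\mathbb E\xi^n)^{1/n}\sim e^{-2}\Lambda(n)$. Markov's inequality gives
$$\mathbb P(\xi>\Lambda(n))\le e^{-2n+o(n)}.$$

For the converse, let $\tilde{\mathbb P}$ have density proportional to $\xi^n$. For fixed $|s|<1$,
$$\tilde{\mathbb E}\big(\xi/\Lambda(n)\big)^{\lfloor sn\rfloor}=e^{2n[(1+s)\log(1+s)-s]+o(n)}\le e^{2s^2n+o(n)}.$$
Taking $s=\pm\varepsilon/4$ shows that $|\log(\xi/\Lambda(n))|\le\varepsilon$ with $\tilde{\mathbb P}$-probability tending to one. Consequently
$$\mathbb P\big(\xi\ge e^{-\varepsilon}\Lambda(n)\big)\ge e^{-(2+\varepsilon)n+o(n)}.$$
The choice $n\sim\sqrt{\lambda\Theta(\sqrt\lambda)}$ gives $\Lambda(n)\sim\lambda$. Letting $\varepsilon\to0$, we obtain
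$$\mathbb P(\xi>\lambda)=\exp\Big(-(2+o(1))\sqrt{\lambda\Theta(\sqrt\lambda)}\Big).\tag{11}$$
By Theorem 1, this applies when $\xi$ has law $\rho$. ∎

By Lemma 1, formula (11) also holds for $\xi=Z_h^-Z_h^+$ with independent factors. This is used in appendix C, where the statement on $\lambda_{\max}$ is proved.

## 6. Summary and future work

For bounded entries, the high moments of a diluted product are asymptotically those of a single central node. For entries of constant modulus, this is enough to recover the order of the factors up to reversal, in the square case and in the case of a common dilution.

Three questions remain open.

1. When both the dimensions and the dilutions vary from factor to factor, Theorem 2 recovers only $M$ of the $2M$ numbers $k_t,q_t$. We have not proved that the others are determined.
2. Our argument gives no bound on the number of moments needed.
3. Unbounded entries, such as Gaussian ones, are not covered, because a few very large entries can then compete with a highly connected node.

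## Appendix A. Derivation of the growth of the moments

**Part (i).** Equation (3) forces $\theta\to\infty$, uniformly on compact sets of strings. Since $F_{t-1}=\log(F_t+c_t)-\log c_t$, we have $F_{t-1}\sim\log F_t$. Taking logarithms in (3) then gives $F_{d-1}\sim\log n$. The asymptotics of the earlier $F_t$ follow by iteration, and those of $F_d$ follow from (3).

We use Hayman's theorem [14] in the following form. His class of admissible functions contains $e^\theta$ and is closed under exponentiation, multiplication by positive constants and addition of real constants. For an admissible function $e^F$,
$$[\theta^n]e^{F(\theta)}\sim\frac{e^{F(\theta)}}{\theta^n\sqrt{2\pi v}},\qquad\text{where }\theta F'(\theta)=n\text{ and } v=\theta F'(\theta)+\theta^2F''(\theta).$$
For $F=F_d$ we have $v=n\big(1+\theta\sum_{t<d}F_t'\big)$, so $\log v=O(\log n)$. This gives the formula for $\log B_n$.

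**Part (ii).** By symmetry it suffices to treat $a_j$. The case $j=0$ is trivial, so let $j\ge1$. Part (i) gives $g_n=-\log\ell_d+o(1)$. Hence $B_n(\mathbf c)^{1/n}\sim n/(e\ell_d)$, whatever the string.

Discarding the links of modulus below $1-\varepsilon$ shows that
$$(1-\varepsilon)^{2jn}B_n(\tilde{\mathbf q})\le a_j(n)\le B_n(\mathbf q_j),\qquad\tilde q_t=q_t\,\mathbb P(|x(t)|\ge1-\varepsilon)>0.$$
Therefore $\log a_j(n)=n\big(\log(n/\ell_j)-1+o(1)\big)$.

The left side is convex in $n$ by the Cauchy–Schwarz inequality, which gives the monotonicity of the ratios. For fixed small $s\ne0$, its chord between $n$ and $\lfloor(1+s)n\rfloor$ has slope $\log(n/\ell_j)+O(s)+o(1)$. The increment $\log(a_j(n)/a_j(n-1))$ lies between such slopes for $s<0$ and $s>0$. Letting $s\to0$ completes the proof. ∎

## Appendix B. Derivation of the cut-off bound

Put $\zeta=ze^{M\varepsilon}$. For $1\le i\le M$ and $1\le s\le\sigma$, define
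$$R_i(s)=\sum_{l=0}^{\sigma-s}\binom{s+l-1}l\zeta^l\,\frac{b_i(s+l)}{b_i(s)}\,a_i(l).$$
We first prove that, for both choices of $(z,\varepsilon)$,
$$R_i(s)\le e^{\varepsilon s}.\tag{12}$$
The mirror inequality, with $a$ and $b$ exchanged and $0\le i<M$, has the same proof.

Let $y=\sigma\zeta\,b_i(\sigma)/b_i(\sigma-1)$. The ratios of $b_i$ are non-decreasing, and $\binom{s+l-1}l\le s(s+l)^{l-1}/l!$ for $l\ge1$. Hence
$$R_i(s)\le1+\sum_{l=1}^{\sigma-s}\frac s\sigma\Big(\frac{s+l}\sigma\Big)^{l-1}\frac{y^la_i(l)}{l!}.\tag{13}$$
We also have $\sum_{l\ge0}\theta^la_i(l)/l!\le e^{F_i(\theta)}$ for every $\theta\geq0$, where $F_i$ belongs to the string $\mathbf q_i$.

**Choice (a).** Lemma 1 gives $y\le Cc_*\tau$. If $c_*$ is small enough, then
$$R_i(s)\le1+\frac s\sigma\big(e^{F_i(y)}-1\big)\le1+\frac{s\tau}\sigma\le e^{\varepsilon s}.$$

**Choice (b).** Write $\delta=1/100$. For large $\sigma$ we have $\Theta(\sigma)\le\ell_i(\sigma)\ell_{M-i}(\sigma)$, so Lemma 1 gives $y\le(1-\delta+o(1))\ell_i(\sigma)$.

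Put $y_1=(1-\delta/2)\ell_i(\sigma)$. Then $y\le\vartheta y_1$ for a fixed $\vartheta<1$. Applying the maps $\theta\mapsto q_t(e^\theta-1)$ one at a time gives $F_i(y_1)=O(\sigma^{1-\delta/2})$.

Let $s_0=\sigma^{1-\delta/4}$. If $s\ge s_0$, then
$$R_i(s)\le e^{F_i(y_1)}\le\exp\big(Cs\sigma^{-\delta/4}\big).$$
If $s<s_0$, split the sum in (13) at $l=s_0$.

- The terms with $l\le s_0$ add up to at most $e^{F_i(2ys_0/\sigma)}-1=O(\sigma^{-\delta/4}\log\sigma)$.
- The terms with $l>s_0$ add up to at most $\vartheta^{s_0}e^{F_i(y_1)}$, which is smaller than any power of $1/\sigma$.

Since $\gamma=\delta/5$, inequality (12) follows for large $\sigma$.

**Proof of (6).** We claim that, for all $r$,
$$u_j(r)\le e^{(M-j)\varepsilon r}b_j(r),\qquad w_j(r)\le e^{j\varepsilon r}a_j(r).$$
Restrict the sums to trees of bounded height and use induction on the height. The claim is clear at height zero. Inserting the induction hypothesis in (5) and using (12) gives
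$$\hat u_i(s)\le e^{(M-i)\varepsilon s}b_i(s)R_i(s)\le e^{(M-i+1)\varepsilon s}b_i(s).$$
Thus each partition in (5) contributes at most $e^{(M-j)\varepsilon r}$ times the corresponding term of
$$b_j(r)=\sum_\pi\prod_{\beta\in\pi}k_{j+1}\mu_{j+1}(|\beta|)\,b_{j+1}(|\beta|).\tag{14}$$
The argument for $w_j$ is symmetric, and monotone convergence removes the restriction on the height.

The weight to be bounded is the coefficient of $z^{n-r}$ in $\alpha_ju_j(r)w_j(r)$. All coefficients are non-negative, so (6) follows.

**Links of large load.** The loads of the upper links at the root are the block sizes of $\pi$, and the bound above holds partition by partition. Put $d=M-j\ge1$. The fraction of (14) that comes from partitions having a block of size $s$ is at most
$$k_{j+1}\,\frac{b_{j+1}(s)}{s!}\,\frac{b_j(r-s)/(r-s)!}{b_j(r)/r!}\le k_{j+1}\Big(\frac{C\ell_d(n)}{\ell_{d-1}(s)}\Big)^s,$$
by Lemma 1(ii) and $r\le n$. The quantity in parentheses tends to zero uniformly for $s\ge\sqrt n$. Summing over $s>S$, and treating the lower links in the same way, gives the factor $\omega_n^S$. ∎

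## Appendix C. Derivation of the largest eigenvalue

Put $L=\log N$ and $\lambda_*=L^2/(4\Theta(L))$. We must show that $\|P\|^2/\lambda_*\to1$ in probability. As in [10], we separate the nodes of high degree from the rest. Call a node *rich* if its degree exceeds $Q=L^{1/(2M)}$. Let $H$ be the subgraph induced by the nodes within distance $3M$ of a rich node.

**With high probability $H$ is a forest.** Join each non-rich node of $H$ to one neighbour that is closer to the set of rich nodes. This partitions $H$ into trees of depth at most $3M$, each rooted at a rich node.

If $H$ has a cycle, contracting these trees leaves a multigraph with a cycle through some $k\ge1$ of them. The $k$ links of this cycle, together with the paths from their ends to the roots, form a connected subgraph with $v$ nodes and $v$ links. It contains $k$ rich nodes, and $v\le(6M+1)k$.

By Cayley's formula, the expected number of connected subgraphs with $v$ nodes, $v$ links and $k$ marked nodes is at most $C^v$. For the marked nodes to be rich, at least $kQ/2-v$ further links must meet them. The number of such links is a sum of independent Bernoulli variables with total mean at most $Ck$, so this has conditional probability at most $C^ke^{-kQ/2}$. The probability that $H$ has a cycle is therefore at most $\sum_{k\ge1}(Ce^{-Q/2})^k$, which tends to zero.

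**Upper bound.** Replacing every non-zero entry of the factors by $1$ cannot decrease $\|P\|$, so we may assume that $P$ counts ascents.

The ascents that avoid the rich nodes form a matrix whose row and column sums are at most $Q^M=\sqrt L$. Its norm is at most $\sqrt L$. All other ascents lie in $H$. Hence $\|P\|\le\sqrt L+\|P_H\|$, where $P_H$ counts the ascents in $H$.

When $H$ is a forest, $\operatorname{Tr}(P_HP_H^T)^n$ is at most the number of labelled tours of order $n$ in the whole graph. A tour has at most $(M+1)n$ nodes, so this number has expectation at most $N(1+o(1))^nm_n$, uniformly in $n$. Take $n=\lfloor L/2\rfloor$. Markov's inequality and Theorem 1 give, with high probability,
$$\|P_H\|^2\le(1+o(1))(LNm_n)^{1/n}=(1+o(1))\lambda_* .$$
Since $\sqrt L=o(\sqrt{\lambda_*})$, this proves the upper bound.

**Lower bound.** Fix $0<\varepsilon<1$, and call a link *strong* if its modulus is at least $1-\varepsilon$. We perform $\lfloor N^{1-\varepsilon/2}\rfloor$ trials.

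In each trial, choose an unused node in layer $h$. Grow from it one tree upwards and one downwards, layer by layer, along strong links to unused nodes. Keep at most $\bar k=\lceil L^2\rceil$ children per node, and mark the root and the kept nodes as used. No pair of nodes is examined twice, and all the trials together use $o(N)$ nodes.

Given the past, the number of available children is binomial. It takes the value $k$ with probability at least $c^k/k!$ for $1\le k\le\bar k$, where $c>0$ is fixed. Since $\mathbb P(\mathrm{Poi}(c)\ge k)\le c^k/k!$, the number kept dominates $\min(\mathrm{Poi}(c),\bar k)$.

Let $A$ and $B$ be the sets reached in layers $0$ and $M$. Their sizes dominate generations $h$ and $M-h$ of two independent Poisson branching processes of mean $c$. The only exception is the event that the truncation matters, which has probability at most $Cc^{\bar k}/\bar k!=o(1/N)$. By (11), each trial yields
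$$|A||B|\ge(1-\varepsilon)^2\lambda_*$$
with conditional probability at least $N^{-1+\varepsilon-o(1)}$. With high probability some trial succeeds.

In a successful trial, $|A|$ or $|B|$ exceeds $Q^M$, so the explored tree contains a rich node. Every ascent starting in $A$ then lies in $H$. Since $H$ is a forest, the only ascent from a node of $A$ to a node of $B$ is the one through the root.

The $A\times B$ block of $P$ therefore has rank one, and its entries have modulus at least $(1-\varepsilon)^M$. It follows that
$$\|P\|^2\ge(1-\varepsilon)^{2M+2}\lambda_* .$$
Letting $\varepsilon\to0$ completes the proof of Theorem 3. ∎
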